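# The storage needed to correct the multi-block alternating direction method by linear combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction method of He, Tao, Xu and Yuan corrects each sweep of the alternating direction method with the help of a block triangular matrix $M$. They remarked that a plain linear combination of the iterate and the predictor does not work for more than two blocks, because $M$ is not symmetric. We determine how many vectors must be stored when only linear combinations with scalar coefficients are allowed.

Suppose first that the predictors are only known to satisfy the descent inequality on which the contraction method rests. For a fixed number of blocks and a nonsymmetric $M$, reaching relative residual $\varepsilon$ independently of the dimension takes $\Theta(\log(1/\varepsilon))$ stored vectors. For a symmetric $M$ it takes one. The lower bound allows arbitrary adaptive coefficients and any number of sweeps. It is realized by exact three-block sweeps in which an adversary varies one least-squares term.

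Suppose next that the problem is fixed and all computations are exact. Then, for three or more blocks, one vector can fail and two suffice: an anchored iteration with predetermined coefficients converges along a predetermined subsequence. With three vectors and a fixed number of blocks, the number of sweeps is polynomial in $1/\varepsilon$.

**Keywords:** Alternating direction method, convex programming, contraction method, linear combination, storage lower bound

## 1 Introduction

Consider the separable convex programming problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where the $\theta_i:\Re^{n_i}\to\Re$ are convex and the $\mathcal X_i$ are nonempty closed convex sets. We assume that every $A_i\in\Re^{l\times n_i}$ has full column rank and that the Lagrangian has a saddle point. We write $v=(x_2,\dots,x_m,\lambda)$, and $\mathcal V^*$ denotes the set of $v$-parts of saddle points.

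Let $H$ be symmetric positive definite. One *sweep* of the alternating direction method (ADM) [9] maps $v$ to the *predictor* $\tilde v=(\tilde x_2,\dots,\tilde x_m,\tilde\lambda)$ by

$$\begin{cases}\tilde x_i=\operatorname{Argmin}\{\theta_i(y)-\lambda^Tp_i(y)+\frac12\|p_i(y)\|_H^2\mid y\in\mathcal X_i\},\quad i=1,\dots,m,\\ \tilde\lambda=\lambda-H(\sum_{j}A_j\tilde x_j-b),\end{cases}\tag{1.2}$$

where $p_i(y)=\sum_{j<i}A_j\tilde x_j+A_iy+\sum_{j>i}A_jx_j-b$. We call $r=v-\tilde v=(r_2,\dots,r_m,r_\lambda)$ the *residual*. The iteration $v^{k+1}=\tilde v^k$ can fail for $m=3$ [6], even when $A_3=I$ [18].

He, Tao, Xu and Yuan [11] obtained a convergent method by correcting $\tilde v^k$. Define $M$ and $\varphi$ by

$$u^TMr=\sum_{2\le j\le i\le m}(A_iu_i)^THA_jr_j+u_\lambda^TH^{-1}r_\lambda,\qquad \varphi(r)=r^TMr+r_\lambda^T\sum_{j\ge2}A_jr_j .$$

They proved that, for $v^*\in\mathcal V^*$,

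$$(v^k-v^*)^TMr^k\ge\varphi(r^k).\tag{1.3}$$

Their ADBC method moves from $v^k$ along $-G^{-1}Mr^k$, where $G$ is positive definite. It keeps one vector between sweeps, and the proof that $r^k\to0$ uses no property of the predictors other than (1.3). Substitution procedures of the same kind appear in [12, 13].

For $m=2$ the matrix $M$ is symmetric, and one can simply move along $-r^k$ [19]. Remark 2.5 of [11] calls this the strategy of linear combination. It states without proof that the strategy fails for $m>2$, and attributes the failure to the asymmetry of $M$. We ask whether extra storage can replace the multiplication by $M$.

**Definition 1.1.** A *scheme with $s$ stored vectors* keeps $u_1,\dots,u_s$, all initially equal to $v^0$. At iteration $k$ it chooses $v^k$ in their affine hull and receives a predictor $\tilde v^k$. It then replaces each $u_i$ by a point of $\operatorname{aff}\{u_1,\dots,u_s,\tilde v^k\}$. The scheme *attains accuracy $\varepsilon$* if $\|r^k\|_M\le\varepsilon\|v^0-v^*\|_M$ for some $k$, where $\|u\|_M^2=u^TMu$.

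The case $s=1$ is the strategy of [11]. Larger $s$ covers inertia, anchoring, restarts and windowed Anderson acceleration. We call predictors *admissible* if they satisfy (1.3) for one fixed $v^*$. This happens, for example, when the objective changes between sweeps but keeps a common saddle point. The asymmetry of $M$ is measured by

$$\kappa=\max\big\{\tfrac12u^T(M-M^T)w\ \big|\ \|u\|_M=\|w\|_M=1\big\}.$$

We prove the following.

1. Let $\kappa>0$. The least number of stored vectors that guarantees accuracy $\varepsilon\le\frac12$ for all admissible predictors, on any number of copies of the given matrices, is of order
$$1+\frac{\ln(1/\varepsilon)}{\ln(2+1/\kappa)},$$
up to constants depending only on $m$ (Theorem 3.2). A logarithmic lower bound holds already for exact three-block sweeps with a varying rank-one least-squares term (Theorem 2.1).
2. For a fixed problem with $m\ge3$, in exact arithmetic, the least number that works for all problems and all $\varepsilon$ is two (Theorems 4.1 and 4.2). Three vectors need at most $4(8m/\varepsilon)^{92m^2}$ sweeps (Theorem 4.3).

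Thus the remark in [11] holds for every bounded amount of storage as long as only (1.3) is known. It fails for two vectors once sweeps can be repeated exactly.

Linear combinations of ADM iterates have been studied for acceleration [8, 21]. The closest storage bounds known to us concern other models. Faber and Manteuffel [7] characterize when optimal Krylov methods have short recurrences. Ryu [17] and Malitsky and Tam [14] bound the lifting of stationary resolvent splittings. Marsden et al. [15] trade bits of memory against oracle calls. Our lower bound assumes neither optimality, nor stationarity, nor a limit on the number of sweeps.

Section 2 proves the lower bound for three blocks. Section 3 treats general matrices and gives the matching scheme. Section 4 deals with a fixed problem. Sections 5 and 6 contain discussions and conclusions.

## 2 The case with three separable parts

### 2.1 The optimality conditions of a sweep

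The facts in this subsection hold for every $m$. Put $g_i=\lambda-Hp_i(\tilde x_i)$, and let $\iota_{\mathcal X_i}$ be the indicator function of $\mathcal X_i$. Then (1.2) is equivalent to

$$\begin{gathered}A_i^Tg_i\in\partial(\theta_i+\iota_{\mathcal X_i})(\tilde x_i),\qquad g_i-g_{i-1}=HA_ir_i\ \ (i\ge2),\\ g_m=\tilde\lambda,\qquad \sum_iA_i\tilde x_i-b=H^{-1}r_\lambda .\end{gathered}\tag{2.1}$$

So $r$ bounds the violation of the optimality conditions, and $r(v)=0$ if and only if $v\in\mathcal V^*$. We write $[u,w]=u^TMw$.

**Lemma 2.1.** *We have $\frac14\|r\|_M^2\le\varphi(r)\le2\|r\|_M^2$, $\kappa\le m-2$ and $|[u,w]|\le m\|u\|_M\|w\|_M$. For a fixed problem,*

$$[v-v',\,r(v)-r(v')]\ge\varphi\big(r(v)-r(v')\big),\tag{2.2}$$

*and $r(\cdot)$ is $4m$-Lipschitz in $\|\cdot\|_M$.*

**Proof.** Expanding the definition gives

$$\|r\|_M^2=\tfrac12\sum_{i\ge2}\|A_ir_i\|_H^2+\tfrac12\Big\|\sum_{i\ge2}A_ir_i\Big\|_H^2+\|r_\lambda\|_{H^{-1}}^2.\tag{2.3}$$

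Hence $|r_\lambda^T\sum_jA_jr_j|\le\|r\|_M^2/\sqrt2$, which gives the bounds on $\varphi$. Next,

$$\tfrac12|u^T(M-M^T)w|\le\tfrac12\sum_{i\ne j}\|A_iu_i\|_H\|A_jw_j\|_H\le(m-2)\|u\|_M\|w\|_M .$$

This bounds $\kappa$, and $|[u,w]|\le(1+\kappa)\|u\|_M\|w\|_M$.

Let $\Delta$ denote differences between the sweeps at $v$ and $v'$. Monotonicity of subdifferentials and (2.1) give

$$0\le\sum_i(A_i\Delta\tilde x_i)^T\Delta g_i=[\Delta\tilde v,\Delta r]-\Delta r_\lambda^T\sum_{j\ge2}A_j\Delta r_j=[\Delta v,\Delta r]-\varphi(\Delta r).$$

Finally, $\frac14\|\Delta r\|_M^2\le[\Delta v,\Delta r]\le m\|\Delta v\|_M\|\Delta r\|_M$. □

### 2.2 Chains of flats

Fix $s\ge1$ and $0<\nu\le1$, and set

$$q=64s,\qquad d=67s,\qquad \delta=\nu/16,\qquad \rho_j=(\nu/64)^j .$$

Regard $\mathbb C^d$ as a real space with $\langle x,y\rangle=\operatorname{Re}x^*y$. Let $J$ be multiplication by $\mathrm i$ or by $-\mathrm i$, and put

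$$[x,y]_\nu=\langle x+\nu Jx,y\rangle .$$

Then $[x,x]_\nu=\|x\|^2$ and $|[x,y]_\nu|\le\sqrt2\|x\|\|y\|$.

A *flat* is a nonempty real affine subspace. A flat with direction space $D$ contains exactly one point $z$ such that $[z,y]_\nu=0$ for all $y\in D$. We call this point its *center*.

Let $E$ be a flat of dimension at most $s-1$. A *chain of depth $n$ for $E$* is a sequence of flats

$$\mathbb C^d=F_0\supset F_1\supset\dots\supset F_n\supseteq E,$$

with centers $z_j$ and direction spaces $D_j$, such that

$$F_{j+1}=\{x\in F_j\mid\langle f_j,x-z_j\rangle=\rho_j\}\tag{2.4}$$

for some unit vectors $f_j\in D_j$. The $f_j$ are orthonormal, and $D_{j+1}=\{f_0,\dots,f_j\}^\perp$. Level $j$ is *slack* if

$$\operatorname{dist}(z_j,E)^2\ge(1+\delta^2)\rho_j^2 .$$

The first lemma extends a chain from a slack level. It uses a new orthogonal direction, as the resisting oracles of Nemirovski and Yudin do [16].

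**Lemma 2.2.** *Let $j\le q$. A chain of depth $j$ whose level $j$ is slack extends to a chain of depth $j+1$ whose level $j+1$ is slack.*

**Proof.** Write the point of $E$ nearest to $z_j$ as $z_j+\ell u$, where $\ell>0$ and $\|u\|=1$. Since $d>s+q+1$, there is a unit vector $e$ such that both $e$ and $Je$ are orthogonal to $z_j$, to $f_0,\dots,f_{j-1}$ and to all points of $E$. Define

$$f_j=(\rho_j/\ell)u+\sigma e,\qquad \sigma=\sqrt{1-\rho_j^2/\ell^2}\ \ge\ \frac{\delta}{\sqrt{1+\delta^2}} .$$

Then $f_j$ is a unit vector of $D_j$, and the flat (2.4) contains $E$.

Let $w=z_{j+1}-z_j$. The functional $[w,\cdot]_\nu$ vanishes on $D_{j+1}$, so on $D_j$ it equals $t\langle f_j,\cdot\rangle$ for some $t$. Evaluating at $w$ gives $t\rho_j=\|w\|^2\ge\rho_j^2$. For $x\in E$ we therefore have

$$\sqrt2\|z_{j+1}-x\|\ge[z_{j+1}-x,e]_\nu=[w,e]_\nu=t\sigma\ge\frac{\delta\rho_j}{\sqrt{1+\delta^2}} .$$

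Since $\rho_{j+1}=\delta\rho_j/4$ and $1+\delta^2\le2\sqrt2$, level $j+1$ is slack. □

The next lemma is where asymmetry and the dimension of $E$ interact.

**Lemma 2.3.** *Every chain of depth $q$ for $E$ has a slack level $j<q$.*

**Proof.** Write

$$z_{j+1}=z_j+\rho_jf_j-\nu\rho_je_j,\qquad e_j\in D_{j+1}.$$

The definition of the centers gives

$$[e_j,y]_\nu=\langle Jf_j,y\rangle\qquad\forall\,y\in D_{j+1}.$$

Let $b_j$ be the norm of the orthogonal projection of $Jf_j$ onto $D_{j+1}$. Taking for $y$ first $e_j$ and then this projection, we obtain

$$\|e_j\|\le1,\qquad \langle Jf_j,e_j\rangle=\|e_j\|^2\ge b_j^2/2.\tag{2.5}$$

Put $n=q-1$. Since $J$ is a skew isometry,

$$\sum_{j<n}b_j^2=n-\sum_{i<j<n}\langle Jf_j,f_i\rangle^2=n-\frac12\sum_{i,j<n}\langle Jf_j,f_i\rangle^2\ge\frac n2.\tag{2.6}$$

Suppose that no level $j<q$ is slack, and let $x_j$ be the point of $E$ nearest to $z_j$. As $x_j\in F_{j+1}$, Pythagoras' theorem gives $\|x_j-z_j-\rho_jf_j\|\le\delta\rho_j$. For $j<n$ we also have $\|x_{j+1}-z_{j+1}\|\le2\rho_{j+1}$. Hence

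$$\|x_j-x_{j+1}-\nu\rho_je_j\|\le\delta\rho_j+2\rho_{j+1}\le\nu\rho_j/8 .$$

Let $P$ be the orthogonal projection onto the direction space of $E$. This space contains $x_j-x_{j+1}$, so $\|e_j-Pe_j\|\le1/8$. Consequently

$$\langle Jf_j,e_j\rangle\le\|PJf_j\|+1/8 .$$

The vectors $Jf_j$ are orthonormal, so $\sum_j\|PJf_j\|^2\le\operatorname{tr}P\le s-1$. Summing over $j<n$ and using (2.5) and (2.6), we get

$$n/4\le\sqrt{n(s-1)}+n/8 .$$

Thus $n\le64(s-1)$, which contradicts $n=64s-1$. □

**Lemma 2.4.** *Let $E^0=\{x^0\}$ with $\|x^0\|=2$. Suppose that in round $k$ an opponent chooses $x^k\in E^k$, we answer with a unit vector $y^k$, and the opponent chooses a flat $E^{k+1}\subseteq E^k+\Re y^k$ of dimension at most $s-1$. Then we can ensure*

$$[x^k,y^k]_\nu\ge(\nu/64)^{64s}\qquad\forall\,k\ge0 .$$

**Proof.** We maintain a chain of depth $q+1$ for $E^k$. Initially $z_0=0$ and level $0$ is slack, so repeated use of Lemma 2.2 provides one.

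Given $x^k\in E^k\subseteq F_{q+1}$, we have $\|x^k-z_q\|\ge\rho_q$. Answer with $y^k=(x^k-z_q)/\|x^k-z_q\|\in D_q$. Then

$$[x^k,y^k]_\nu=[x^k-z_q,y^k]_\nu=\|x^k-z_q\|\ge\rho_q .$$

Moreover $E^{k+1}\subseteq F_q$, so $F_0,\dots,F_q$ is a chain for $E^{k+1}$. By Lemma 2.3 it has a slack level. Cut the chain at that level and extend it to depth $q+1$ by Lemma 2.2. □

### 2.3 The lower bound

Let $x_1,x_2,x_3\in\mathbb C^d\cong\Re^{2d}$ and $H=I$, and put

$$A_2x=(\mathrm ix,x),\qquad A_3x=(x,0),\qquad A_1=-A_2-A_3 .$$

For a unit vector $a$, consider

$$\min\big\{\tfrac12\langle a,x_1\rangle^2\ \big|\ A_1x_1+A_2x_2+A_3x_3=0\big\}.\tag{2.7}$$

The constraint says that $x_1=x_2=x_3$, and the objective is one row of a consistent least-squares problem. The origin is a saddle point for every $a$. Hence the predictors are admissible with $v^*=0$, and the ADBC method has $r^k\to0$ however $a$ varies.

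**Theorem 2.1.** *Let $s\ge1$ and $d=67s$. There is a starting point $v^0\neq0$ with the following property. Against any scheme with $s$ stored vectors, one can choose unit vectors $a_k$, each after $v^k$ is known, so that the exact sweeps for (2.7) with $a=a_k$ satisfy*

$$\|r^k\|_M\ge\tfrac1{15}\,192^{-64s}\,\|v^0-v^*\|_M\qquad\forall\,k\ge0 .$$

*The coefficients of the scheme may depend on $v^*$ and on the whole past.*

**Proof.** Define the linear map

$$\xi(v)=\frac{(2+\mathrm i)x_2+x_3}{3+\mathrm i},$$

and let $\gamma=\langle a,\tilde x_1\rangle a$. By (2.1), $A_1^Tg_1=\gamma$ and $A_2^Tg_2=A_3^Tg_3=0$. Adding these and using $A_1+A_2+A_3=0$, we obtain

$$\gamma=A_2^TA_2r_2+A_3^T(A_2r_2+A_3r_3)=(3+\mathrm i)\,\xi(r).\tag{2.8}$$

With (2.3), this gives $\|\gamma\|\le\sqrt6\|r\|_M$ and $\|\xi(r)\|\le\sqrt{3/5}\|r\|_M$.

Write $r_\lambda=(r',r'')$. From $r_\lambda=A_2(\tilde x_2-\tilde x_1)+A_3(\tilde x_3-\tilde x_1)$ we get

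$$(3+\mathrm i)\big(\xi(\tilde v)-\tilde x_1\big)=r'+2r'' ,$$

so $\|\xi(\tilde v)-\tilde x_1\|\le\|r\|_M/\sqrt2$. Therefore

$$\langle a,\xi(v)\rangle\le\|\gamma\|+\|\xi(r)\|+\|\xi(\tilde v)-\tilde x_1\|\le4\|r\|_M.\tag{2.9}$$

Take $v^0=(x^0,x^0,0)$ with $\|x^0\|=2$. Then $\xi(v^0)=x^0$ and $\|v^0\|_M^2=12$. Apply Lemma 2.4 with $\nu=1/3$ and $J=-\mathrm i$. Let $E^k$ be the image under $\xi$ of the affine hull of the stored vectors, let $x^k=\xi(v^k)$, and choose

$$a_k=(3+\mathrm i)y^k/\sqrt{10}.$$

By (2.8), $\xi(r^k)$ is a real multiple of $y^k$. Hence $E^{k+1}\subseteq E^k+\Re y^k$, as the lemma requires. By (2.9),

$$4\|r^k\|_M\ge\langle a_k,x^k\rangle=\frac3{\sqrt{10}}[x^k,y^k]_{1/3}\ge\frac3{\sqrt{10}}\,192^{-64s}.$$

The assertion follows from $3/(4\sqrt{120})>1/15$. □

**Remark 2.1.** *The theorem extends to $m>3$ by adding blocks with $\mathcal X_i=\{0\}$. The restriction to coefficients that sum to one is harmless. After a translation that moves $v^0$ to the origin, a scheme with unrestricted linear combinations is a scheme in our sense that also stores $v^0$.*

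## 3 The general case

### 3.1 Algorithm

Choose an integer $n\ge2$ and numbers $\alpha,\Gamma$ such that

$$0<\alpha\le\tfrac12,\qquad \alpha\kappa n\le\tfrac12,\qquad 1<\Gamma\le1+\tfrac12\big(\alpha(n-1)-(\alpha\kappa n)^2\big).\tag{3.1}$$

Since $\kappa\le m$, one valid choice is always

$$n=2,\qquad\alpha=\frac1{8m^2},\qquad\Gamma=1+\frac1{32m^2}.\tag{3.2}$$

For $0<\kappa\le\frac12$, another is

$$n=\lfloor1/\kappa\rfloor,\qquad\alpha=\tfrac12,\qquad\Gamma=(2n+5)/8.\tag{3.3}$$

**The direction $d_j(a)$ of level $j$ at a point $a$.**

- **Level $0$.** Obtain a predictor $\tilde a$ at $a$, and set $d_0(a)=(a-\tilde a)/8$.
- **Level $j\ge1$.** Set $u^0=a$ and $u^{k+1}=u^k-\alpha\,d_{j-1}(u^k)$ for $k=0,\dots,n-1$. Then set $d_j(a)=\frac{\Gamma}{n\alpha}(a-u^n)$.

By induction, a stored vector $a$ can be overwritten by $a-c\,d_j(a)$, for any real $c$, using $n^j$ sweeps and $j$ further stored vectors.

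**Remark 3.1.** *This recursion has the form of the Lookahead iteration [20] and its nested version [5]. What we need is that, under (3.1), the descent inequality passes from each level to the next although $M$ is not symmetric.*

### 3.2 The descent property

**Theorem 3.1.** *Assume (3.1), and let the predictors be admissible. The computation of $d_{s-1}(v^0)$ is a scheme with $s$ stored vectors and $n^{s-1}$ sweeps that attains accuracy $4m\,\Gamma^{-(s-1)/2}$.*

**Proof.** All norms are $M$-norms. Let $\mu$ be the smallest residual norm in the whole computation. We claim that every call satisfies

$$[a-v^*,d_j(a)]\ge\|d_j(a)\|^2+\Gamma^j\mu^2/64.\tag{3.4}$$

For $j=0$ this follows from (1.3) and $\varphi(r)\ge\frac14\|r\|^2$.

For $j\ge1$, put $p^k=d_{j-1}(u^k)$, $\bar p=\frac1n\sum_kp^k$ and $\sigma^2=\frac1n\sum_k\|p^k-\bar p\|^2$. Since $a=u^k+\alpha\sum_{i<k}p^i$, averaging the inequalities of level $j-1$ gives

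$$[a-v^*,\bar p]\ge S+\frac{\Gamma^{j-1}\mu^2}{64},\qquad S=\frac1n\Big(\sum_k\|p^k\|^2+\alpha\sum_{i<k}[p^i,p^k]\Big).$$

The symmetric part of $[\cdot,\cdot]$ contributes $\frac12\big(n^2\|\bar p\|^2-\sum_k\|p^k\|^2\big)$ to the last sum. The skew part vanishes at $(\bar p,\bar p)$, so it contributes at most $\kappa n^2(\|\bar p\|\sigma+\sigma^2/2)$ in absolute value. Hence

$$S\ge\Big(1+\frac{\alpha(n-1)}2\Big)\|\bar p\|^2+\Big(1-\frac\alpha2-\frac{\alpha\kappa n}2\Big)\sigma^2-\alpha\kappa n\|\bar p\|\sigma .$$

The coefficient of $\sigma^2$ is at least $\frac12$. Minimizing over $\sigma$ and using (3.1), we get $S\ge\Gamma\|\bar p\|^2$. Since $d_j(a)=\Gamma\bar p$, this proves (3.4).

Finally, $[v^0-v^*,p]-\|p\|^2\le m^2\|v^0-v^*\|^2/4$ for every $p$. Together with (3.4) for $j=s-1$, this gives the assertion. □

### 3.3 The number of stored vectors

By *$d$ copies* of the data we mean the matrices $A_i\otimes I_d$ and $H\otimes I_d$. Copying does not change $\kappa$. Let $s^*(\varepsilon)$ be the least $s$ such that, for every $d$, some scheme with $s$ stored vectors attains accuracy $\varepsilon$ for all $v^0$, all $v^*$ and all admissible predictors. The dimension must be allowed to grow, because $N+1$ points suffice to generate any flat of $\Re^N$.

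**Theorem 3.2.** *Let $0<\varepsilon\le\frac12$. If $M$ is symmetric, then $s^*(\varepsilon)=1$. Otherwise*

$$\frac1{450}\,\frac{\ln(1/\varepsilon)}{\ln(2+1/\kappa)}\ \le\ s^*(\varepsilon)\ \le\ C_m\Big(1+\frac{\ln(1/\varepsilon)}{\ln(2+1/\kappa)}\Big),$$

*where $C_m$ depends only on $m$.*

**Proof.** If $M$ is symmetric, take $v^{k+1}=v^k-r^k/4$. Then (1.3) gives

$$\|v^{k+1}-v^*\|_M^2\le\|v^k-v^*\|_M^2-\|r^k\|_M^2/16,$$

so $r^k\to0$.

Now let $\kappa>0$. For the upper bound, use (3.2) if $\kappa>\frac12$, in which case $2+1/\kappa<4$. Use (3.3) otherwise, in which case $\Gamma\ge9/8$ and $2+1/\kappa\le5\Gamma\le\Gamma^{15}$. In both cases $\ln\Gamma\ge c_m\ln(2+1/\kappa)$ for some $c_m>0$. By Theorem 3.1, $s=1+\lceil2\ln(4m/\varepsilon)/\ln\Gamma\rceil$ vectors suffice.

For the lower bound, use the inner product given by $(M+M^T)/2$, and let $\omega$ be the skew part of $[\cdot,\cdot]$. Unit vectors $u_1,u_2$ with $\omega(u_1,u_2)=\kappa$ are orthogonal to each other and to the kernel of $\omega$. This kernel contains all vectors $(0,\dots,0,\lambda)$. Rotating $u_2$ toward such a vector if necessary, we obtain an orthonormal pair with

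$$\omega(u_1,u_2)=\nu:=\min\{\kappa,1\}.$$

Take $d=67s$ copies. The map $x+\mathrm iy\mapsto u_1\otimes x+u_2\otimes y$ embeds $\mathbb C^d$ isometrically and turns $[\cdot,\cdot]_\nu$, with $J=\mathrm i$, into $[\cdot,\cdot]$.

Let $v^*=0$ and $v^0=x^0$, and answer $v^k$ with $r^k=\rho_qy^k/2$, where $y^k$ comes from Lemma 2.4. The stored vectors stay in the embedded space, and

$$[v^k,r^k]\ge\rho_q^2/2=2\|r^k\|_M^2\ge\varphi(r^k).$$

So the predictors are admissible, while $\|r^k\|_M=\frac14(\nu/64)^{64s}\|v^0\|_M$ for all $k$. Since $64/\nu\le(2+1/\kappa)^7$, attaining accuracy $\varepsilon$ requires

$$\ln(1/\varepsilon)\le(2+448s)\ln(2+1/\kappa).\qquad\square$$

## 4 The case of a fixed problem

From now on all sweeps belong to the same problem, and all computations are exact.

### 4.1 One stored vector

**Theorem 4.1.** *For every $m\ge3$ there are a problem (1.1) with $A_i=H=I$ and $0\in\mathcal V^*$, and a point $v^0\ne0$, such that the iteration $v^{k+1}=v^k-\alpha_kr^k$ satisfies $\|r^k\|_M\ge\|v^0\|_M/6$ for all $k$ and all real step sizes $\alpha_k$.*

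**Proof.** As in Remark 2.1, it suffices to treat $m=3$. Work in $\mathbb C^3$. Put $w=-1+6\mathrm i$ and

$$\tilde x_2=w(\mathrm i,1,0),\quad\tilde x_3=w(1,0,0),\quad\tilde\lambda=(0,-\mathrm i,10+4\mathrm i),\quad\tilde x_1=\tilde\lambda/w-\tilde x_2-\tilde x_3 .$$

Let $\theta_i=0$, $\mathcal X_i=\mathbb C\tilde x_i$, $b=0$ and $v^0=(1+1/w)\tilde v$. With $r=\tilde v/w$, the equations in (2.1) hold for

$$g_3=\tilde\lambda,\qquad g_2=(-1,-\mathrm i,10+4\mathrm i),\qquad g_1=(-1-\mathrm i,-1-\mathrm i,10+4\mathrm i).$$

The inclusions in (2.1) hold as well, because $g_3^*\tilde x_3=g_2^*\tilde x_2=0$ and

$$w\,g_1^*\tilde x_1=(117+\mathrm i)-w^2(-3+\mathrm i)=0 .$$

Thus $r(v^0)=v^0/(6\mathrm i)$. The sweep is complex linear, so $r^k=v^k/(6\mathrm i)$ and $v^{k+1}=(1+\mathrm i\alpha_k/6)v^k$. Hence $\|v^k\|_M$ never decreases. □

### 4.2 Two stored vectors

Consider the anchored iteration

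$$v^{k+1}=v^0+\beta_k(v^k-v^0)-\alpha_k(v^k-\tilde v^k).\tag{4.1}$$

It has the form of Halpern's iteration [10], but with unrestricted real coefficients. We show that it can imitate every scheme with fixed coefficients, whatever that scheme's storage.

The idea is to shrink the content of a vector, use the vector as work space, undo the work, and magnify again. Undoing a computation goes back to Bennett [2]. The reuse of occupied registers comes from Ben-Or and Cleve [1] and from catalytic computation [4].

Fix $m$. An *instance* consists of a problem (1.1), a matrix $H$ and a point $v^*\in\mathcal V^*$. Tuples of vectors carry the maximum of the $M$-norms, and we write $|U|=\max_i\|u_i-v^*\|_M$. We consider maps between tuples that are defined for every instance. Such a map is *regular* if it sends $(v^*,\dots,v^*)$ to $(v^*,\dots,v^*)$ and has a Lipschitz constant independent of the instance. We write $\Pi_t\to\Psi$ if

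$$\|\Pi_t(U)-\Psi(U)\|\le\delta_t|U|$$

for all instances and all $U$, where $\delta_t\to0$.

A limit of limits is a limit. Regular limits can also be composed. Indeed, if $\Pi_t\to\Psi$ and $\Pi_t'\to\Psi'$, where $\Psi,\Psi'$ are regular with constants $L,L'$, then

$$\|\Pi'_t\Pi_t(U)-\Psi'\Psi(U)\|\le\big(\delta'_t(L+\delta_t)+L'\delta_t\big)|U|.\tag{4.2}$$

Call a map $a\mapsto y^N(a)$ *explicit* if there are fixed real numbers $h_{kj}$ such that

$$y^k(a)=a-\sum_{j<k}h_{kj}\,r(y^j(a)),\qquad k=0,\dots,N .$$

Explicit maps are regular. They are closed under composition and affine combination, and so are their regular limits.

**Lemma 4.1.** *Let $\mathcal C$ be the set of regular limits of finite compositions of the maps*

$$(a,v)\mapsto\big(a,\ a+\beta(v-a)-\alpha r(v)\big),\qquad\alpha,\beta\in\Re .$$

*For every explicit map $y^N$, the map $(a,v)\mapsto(a,y^N(a))$ belongs to $\mathcal C$.*

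**Proof.** We show by induction on $k$ that the map which adds $c\,r(y^k)$ to $v$ belongs to $\mathcal C$ for every real $c$. By the induction hypothesis and (4.2), adding $\pm(y^k-a)$ belongs to $\mathcal C$. For $k=0$ this map is the identity.

Let $\eta>0$, and apply the following five maps to the difference $p=v-a$:

1. Multiply it by $\eta$.
2. Add $y^k-a$.
3. Add $\eta c$ times the residual at the current point.
4. Subtract $y^k-a$.
5. Divide by $\eta$.

In the third step the current point is $y^k+\eta p$. The composition is therefore

$$p\mapsto p+c\,r(y^k+\eta p),$$

and it belongs to $\mathcal C$. It differs from the required map by at most $4m|c|\eta\|p\|_M$. Letting $\eta\to0$ completes the induction.

To obtain $y^N$, set $v=a$ by taking $\alpha=\beta=0$, and then add $y^N-a$. □

We apply this lemma to approximations of a regularization path, in the manner of Browder [3].

**Lemma 4.2.** *There are $\tau_j\to\infty$, depending only on $m$, such that the equation $u+\tau_jr(u)=a$ has a unique solution $R_j(a)$, and $R_j$ is a regular limit of explicit maps. For each instance and each $a$, the sequence $R_j(a)$ converges to a point of $\mathcal V^*$.*

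**Proof.** If $u+\tau r(u)=a$ and $u'+\tau r(u')=a'$ with $\tau\ge0$, then (2.2) gives

$$\|u-u'\|_M^2\le[u-u',a-a']\le m\|u-u'\|_M\|a-a'\|_M .$$

So solutions are unique and depend $m$-Lipschitz continuously on $a$. In particular, $\|a-u\|_M\le(1+m)\|a-v^*\|_M$.

Let $\tau_0=1/(8m)$, $\chi=1/(2m)$ and $\tau_{j+1}=\tau_j/(1-\chi)$. The maps

$$u\mapsto a-\tau_0r(u)\qquad\text{and}\qquad u\mapsto R_j\big((1-\chi)a+\chi u\big)$$

are contractions with factor $\frac12$. Their fixed points are $R_0(a)$ and $R_{j+1}(a)$, respectively. Starting from $u=a$, the error after $t$ iterations is at most $2^{-t}(1+m)\|a-v^*\|_M$. The first assertion follows by induction on $j$.

The points $u_j=R_j(a)$ are bounded, and $r(u_j)=(a-u_j)/\tau_j\to0$. So their cluster points lie in $\mathcal V^*$. By (2.2), $[u_j-z,a-u_j]\ge0$ for all $z\in\mathcal V^*$. Two cluster points $z,z'$ therefore satisfy

$$[z-z',a-z]\ge0\qquad\text{and}\qquad[z'-z,a-z']\ge0 .$$

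Adding these gives $-\|z-z'\|_M^2\ge0$, so $z=z'$. □

**Theorem 4.2.** *There are real sequences $\{\alpha_k\}$, $\{\beta_k\}$ and indices $k_1<k_2<\cdots$, all depending only on $m$, with the following property. For every instance and every $v^0$, the exact iterates $v^{k_t}$ of (4.1) converge to a point of $\mathcal V^*$, and*

$$\|r^{k_t}\|_M\le\|v^0-v^*\|_M/t .$$

**Proof.** Put $D=\|v^0-v^*\|_M$. For stage $t$, choose $j$ with $\tau_j\ge2(1+m)t$. Then $\|r(R_j(v^0))\|_M\le D/(2t)$.

By Lemmas 4.1 and 4.2, some finite run of (4.1) leads from $v^0$ to within $D/(8mt)$ of $R_j(v^0)$, with coefficients that depend only on $m$ and $t$. By Lemma 2.1, the residual at its last point is at most $D/t$.

Join these runs, returning to $v^0$ between them by a step with $\alpha_k=\beta_k=0$. Let $k_t$ be the end of stage $t$. Convergence follows from Lemma 4.2. □

### 4.3 Three stored vectors

**Theorem 4.3.** *For every $m$ and $0<\varepsilon\le1$ there is a scheme with three stored vectors, with coefficients depending only on $m$ and $\varepsilon$, that in exact arithmetic attains accuracy $\varepsilon$ on every instance within $4(8m/\varepsilon)^{92m^2}$ sweeps.*

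**Proof.** Use the parameters (3.2). Then

$$d_j(a)=\tfrac\Gamma2\big(d_{j-1}(a)+d_{j-1}(a-\alpha d_{j-1}(a))\big).$$

Let $Y_j(a)$ be the list of the $2^j$ points at which this recursion performs sweeps. Thus $Y_0(a)=(a)$, and $Y_j(a)$ joins $Y_{j-1}(a)$ and $Y_{j-1}(a-\alpha d_{j-1}(a))$.

We claim that, for every real $c$, the regular map

$$(a,y,w)\mapsto\big(a,\ y+c\,d_j(a),\ w;\ Y_j(a)\big)\tag{4.3}$$

is a limit of maps of the following kind: run $4^j$ iterations with three stored vectors and fixed coefficients, and report the final stored vectors and the starting points of $2^j$ specified sweeps. The reported list serves only the proof and is not stored. Affine operations that involve no sweep are merged into a neighbouring iteration.

For $j=0$, one sweep at $a$ realizes (4.3) exactly. For $j\ge1$ and $\eta>0$, perform

$$\begin{aligned}&1.\ \ y\leftarrow y+\tfrac{c\Gamma}2d_{j-1}(a),&\qquad&2.\ \ w\leftarrow a+\eta(w-a),\\&3.\ \ w\leftarrow w-\alpha d_{j-1}(a),&&4.\ \ y\leftarrow y+\tfrac{c\Gamma}2d_{j-1}(w),\\&5.\ \ w\leftarrow w+\alpha d_{j-1}(a),&&6.\ \ w\leftarrow a+(w-a)/\eta,\end{aligned}$$

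and report the lists of steps 1 and 4. Steps 1, 3, 4 and 5 are maps (4.3) of level $j-1$, with the roles of the three vectors permuted. By (4.2), the composition is a limit of the required kind, with $4\cdot4^{j-1}$ sweeps.

The composition leaves $a$ and $w$ unchanged. In terms of the initial $w$, the argument in step 4 is

$$a-\alpha d_{j-1}(a)+\eta(w-a).$$

Since $d_{j-1}$ and $Y_{j-1}$ are Lipschitz uniformly over instances, the composition tends to (4.3) as $\eta\to0$. This proves the claim.

Now take $j=\lceil66m^2\ln(8m/\varepsilon)\rceil$ and put $D=\|v^0-v^*\|_M$. Since $\ln\Gamma\ge1/(33m^2)$, Theorem 3.1 shows that some point of $Y_j(v^0)$ has residual at most $\varepsilon D/2$. By the claim, a fixed three-vector scheme performs a sweep within distance $\varepsilon D/(8m)$ of every point of $Y_j(v^0)$. By Lemma 2.1 it attains accuracy $\varepsilon$. It uses $4^j\le4(8m/\varepsilon)^{92m^2}$ sweeps. □

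## 5 Discussions

### 5.1 Inexact versions

Section 4.2 of [11] proposes solving the subproblems approximately. Any version that preserves (1.3) can be corrected by the ADBC step with one vector, or by the scheme of Section 3.1 with logarithmically many. Theorem 3.2 shows that, for nonsymmetric $M$, no argument based on (1.3) alone can justify linear combinations with storage bounded independently of the accuracy and the dimension.

### 5.2 The role of exact arithmetic

The schemes of Section 4 escape the lower bound because sweeps from nearby points give nearby predictors, so earlier work can be recomputed and subtracted. They use extremely large and extremely small coefficients, and we do not propose them for computation. They show that no storage lower bound above two can hold for fixed problems without a restriction on precision, coefficients or running time.

We do not know how much storage a fixed problem requires when each sweep has an error polynomially small in $\varepsilon$. We also do not know whether two vectors suffice with polynomially many sweeps.

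## 6 Conclusions

When only the descent inequality is known, the multiplication by $M$ in the ADBC method can be replaced by scalar linear combinations. For a fixed number of blocks, the dimension-independent price is $\Theta(\log(1/\varepsilon))$ stored vectors if $M$ is not symmetric, and one vector if it is. This confirms, in a quantitative form, the explanation suggested in [11]. For a fixed problem in exact arithmetic, one stored vector can fail for every choice of step sizes, while two always give a subsequence converging to a solution.
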